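# On the question of dominating a convex function by dihedral angles and by superpositions of convex functions of fewer variables

Claude

*Autonomous unpublished manuscript*

Alexandrov's method represents a polyhedral function as a difference of convex functions by summing its convex dihedral angles. We characterize the Lipschitz functions that this method reaches in the limit with bounded total bend, and prove that no repetition of it reaches all convex functions. Start from the affine functions on a ball in $\mathbb R^n$, $n\ge2$. Apply any number of times superposition with convex functions of fewer than $n$ variables, absolutely convergent integration, and passage to a convex summand. A Baire-typical 1-Lipschitz convex function is never obtained. When the weights are bounded, each further round gives new functions. The same proof shows that, in every dimension $n\ge2$, the spaces of ReLU networks of unlimited width with $\ell^1$-bounded weights increase strictly with the depth.

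**Keywords:** differences of convex functions, dihedral angles, superpositions, Minkowski summands, zonoids, depth separation.

## 1. Introduction

A. D. Alexandrov [1] asked which functions are differences of convex functions (DC functions). In one variable the answer is constructive. If $f'$ has bounded variation, then integrating the angles $(x-t)_+$ against the positive part of $f''$ gives a convex $g$ with $g-f$ convex. For a polyhedral function of several variables, Alexandrov obtains $g$ by extending every convex dihedral angle of the graph over the whole domain and adding the results.

Prudnikov [2] proposed to decompose all DC functions of two variables by applying this construction to piecewise linear interpolants and passing to the limit. He based on it a criterion in terms of curves, whose first version was refuted by Veselý and Zajíček [3]. Neither version is used below.

Call a convex function $u$ a *summand* of $g$ if $g-u$ is convex. A method of this kind can work for all DC functions only if every convex function is a summand of a function that the method builds. For flat angles this already fails at a crease along a circle (Section 3). The natural remedy is to repeat the construction with curved angles $\max(u,v)$, whose faces $u,v$ were obtained earlier. We prove that no amount of repetition suffices, even with much more general angles.

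Let $D$ be the open unit ball of $\mathbb R^n$. For an open ball $B$, let $\mathcal C(B)$ be the cone of Lipschitz convex functions on $B$, and let $L(u)$ be the Lipschitz constant of $u$. The set $\mathcal C_1=\{u\in\mathcal C(D):L(u)\le1\}$ is complete in the uniform metric.

**Definition 1.** An *$m$-angle* is a convex function $\Phi:\mathbb R^{m+1}\to\mathbb R$, nondecreasing in each variable, such that
$$\Phi(y_0+t,\dots,y_m+t)=\Phi(y)+t\qquad(t\in\mathbb R).$$

For example, $\max(y_0,y_1)$ is a 1-angle. Every $m$-angle satisfies $|\Phi(y)-\Phi(y')|\le\max_i|y_i-y_i'|$, and $\Phi(ty)/t$ is again an $m$-angle for $t>0$.

**Definition 2.** $\mathcal H(B)$ is the smallest subclass of $\mathcal C(B)$ that contains the affine functions and is closed under the following operations.

* **(A)** Forming $\Phi(u_0,\dots,u_m)$, where $\Phi$ is an $m$-angle and $m<n$.
* **(B)** Forming $\int u_t\,d\mu(t)$, where $\mu\ge0$, the family is measurable, and $\int(\|u_t\|_\infty+L(u_t))\,d\mu<\infty$.
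* **(C)** Passing to a summand that belongs to $\mathcal C(B)$.

**Theorem 1.** *Let $n\ge2$. For every $f$ in a residual subset of $\mathcal C_1$, there is no ball $B\subset D$ with $f|_B\in\mathcal H(B)$. Equivalently, on no ball can $f$ be written as $g-h$ with $g\in\mathcal H(B)$ and $h$ convex.*

**Remark 1.** The class $\mathcal H$ contains all polyhedral convex functions. It contains $|x|^2$, which is an integral of dihedral angles up to an affine term, and hence all convex functions with Lipschitz gradient.

Moreover, $\mathcal H-\mathcal H$ is closed under substitution into *arbitrary* Lipschitz convex functions $\Psi$ of $m<n$ variables. Indeed, any $f_1,\dots,f_m\in\mathcal H-\mathcal H$ can be written as $f_i=u_i-u_0$ with $u_0,\dots,u_m\in\mathcal H$, and
$$\frac{y_0+\dots+y_m}{m+1}+\varepsilon\,\Psi(y_1-y_0,\dots,y_m-y_0)$$
is an $m$-angle for small $\varepsilon>0$. The same formula shows that allowing $m=n$ would give all of $\mathcal C(B)$. So the restriction $m<n$ is sharp.

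**Remark 2.** Superpositions of DC functions are locally DC by Hartman's theorem [4]. Theorem 1 is a non-representability theorem for this class, of the kind sought in Hilbert's thirteenth problem. The classical obstruction, due to Vitushkin and Kolmogorov, is metric entropy (see [5]). It is unavailable here, since functions with Lipschitz gradient already have entropy of the same order $\varepsilon^{-n/2}$ as all convex functions [6]. The abundance of indecomposable convex functions [7] is no obstruction either, because of (C).

Next we count the rounds. Fix $1\le m<n$.

**Definition 3.** Let $\mathcal A_0$ be the set of affine functions in $\mathcal C_1$. Form the closed convex hull of all functions $\Phi(u_0,\dots,u_m)$, where $\Phi$ is an $m$-angle and $u_i\in\mathcal A_k$. Let $\mathcal A_{k+1}$ consist of the summands of its elements that lie in $\mathcal C_1$. The *depth* of a convex function $u$ is the least $k$ such that $u\in M\mathcal A_k$ for some $M>0$. It is infinite if there is no such $k$.

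**Theorem 2.** *Let $1\le m<n$.*

*(a) For every $k\ge1$ there is a convex function of depth exactly $k$.*

*(b) There is a convex function of infinite depth that belongs to $W^{2,p}(D)$ for all $p<\infty$, and hence to $C^{1,\alpha}$ for all $\alpha<1$.*

*(c) There are $\gamma>0$ and $K_1>1$, depending only on $n$, with the following property. For every large $q$ there is a maximum $u$ of $q$ affine 1-Lipschitz functions such that $u\in M\mathcal A_k$ implies $MK_1^k\ge q^\gamma$.*

Part (b) is sharp, since convex functions in $W^{2,\infty}$ have depth at most one. Every maximum of $q$ affine 1-Lipschitz functions lies in $\mathcal A_{\lceil\log_2q\rceil}$. Thus, by (c), the number of rounds needed with bounded $M$ has exact order $\log q$.

The proof also applies when subtraction replaces the passage to summands. Let $\mathcal R_0$ be the set of affine 1-Lipschitz functions on $\mathbb R^n$. Let $\mathcal R_{k+1}$ be the closed convex hull, for locally uniform convergence, of the functions $\pm u_++\mathrm{const}$ with $u\in\mathcal R_k$. Put $Y_k=\bigcup_{M>0}M\mathcal R_k|_D$. These are the limits of ReLU networks with $k$ hidden layers, arbitrary width, and bounded $\ell^1$-norm of the weights entering each neuron; compare [8].

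**Theorem 3.** *If $n\ge2$, then $Y_k\subsetneq Y_{k+1}$ for every $k$.*

Ongie, Willett, Soudry and Srebro [9] separated one hidden layer from two. They asked whether such separations continue, measuring weights in the Euclidean norm. E and Wojtowytsch [10] showed that one hidden layer gives only flat creases. Unbounded depth is also known for exact finite constructions of polytopes by sums and convex hulls, without limits, summands or subtraction [11]. I know of no earlier proof of Theorem 3 for all $k$ in a fixed dimension.

All three theorems rest on one weighted inequality, Lemma 2. Its unweighted ancestor is the boundedness of $u\mapsto u_+$ on functions whose Hessian is a measure [12]. The weight is built on sets that no line meets in much more than the average proportion. Random sets of this kind appear in [13]. We need explicit ones.

## 2. Proof of the theorems

The letters $C,c$ denote positive constants depending only on $n$. For convex $u$, the Laplacian $\Delta u$ is a nonnegative measure. For open $G$, the functional $u\mapsto\Delta u(G)$ is lower semicontinuous under uniform convergence and commutes with the integrals in (B). Both facts follow by approximating $1_G$ from below by test functions.

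With $a$ ranging over affine functions, we have
$$\Delta u(D)\le CL(u),\qquad \min_a\|u-a\|_{L^1(D)}\le C\,\Delta u(D)\qquad(u\in\mathcal C(D)),\tag{1}$$
$$\min_aL\big((u-a)|_D\big)\le C\,\Delta u(2D)\qquad(u\in\mathcal C(2D)).\tag{2}$$
The first estimate is the divergence theorem. The second is the Poincaré inequality applied twice, since $|\nabla^2u|\le\Delta u$. Estimate (2) follows from it and the interior gradient bound for convex functions [14, §6.3].

Fix $\chi\in C_c^\infty(2D)$ with $0\le\chi\le1$ and $\chi=1$ on $D$. Put $\phi(x)=\chi(2x)$.

### Description of the construction

Let
$$T(x)=\big(x_1+|x|^2,\;x_2+|x|^4,\;\dots,\;x_n+|x|^{2n}\big).$$
Choose $\rho_0\in(0,1/4)$ so that $\|T'-\mathrm{Id}\|\le1/2$ on $\rho_0D$. On this ball $T$ is a diffeomorphism that multiplies distances by factors between $1/2$ and $3/2$.

Let $\eta>0$ be a parameter, always smaller than a suitable constant depending on $n$. Put
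$$\delta=\eta^{2n^2},\qquad r=\eta\delta,\qquad P=\{b\in\tfrac12\rho_0D:\;T(b)\in\delta\mathbb Z^n\}.$$
The points of $P$ are $2\delta/3$-separated, and their number $N$ satisfies $c\eta^n\le Nr^n\le C\eta^n$. Define
$$E_0=D,\qquad E_{l+1}=\bigcup_{b\in P}(b+rE_l).$$
Then $E_1\subset\rho_0D$. The set $E_l$ consists of $N^l$ disjoint open balls of radius $r^l$, whose set of centres we call $P_l$. Inside each of these balls, $E_{l+1}$ is a homothetic copy of $E_1$.

**Lemma 1.** *Every line meets $E_1$ in a set of length at most $C_1\eta^n$, where $C_1=C_1(n)$.*

**Proof.** If $x\in E_1$, then $T(x)/\delta$ is within $2\eta$ of $\mathbb Z^n$. Hence $1_{E_1}(x)\le Z(T(x)/\delta)$, where
$$Z(y)=\sum_{z\in\mathbb Z^n}\chi\Big(\frac{y-z}{2\eta}\Big)=\sum_{z\in\mathbb Z^n}(2\eta)^n\hat\chi(2\eta z)\,e^{2\pi i\langle z,y\rangle}.$$
The constant Fourier coefficient is at most $C\eta^n$. The sum of the moduli of all the coefficients is at most $C$.

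Write the line as $x(t)=x_0+te$, with $|e|=1$ and $x_0\perp e$. For $z\ne0$, let $s$ be the last index with $z_s\ne0$. Then $\langle z,T(x(t))\rangle$ is a polynomial of degree $2s\ge2$ with leading coefficient $z_s$.

Van der Corput's lemma [15, Ch. VIII, §1.2] says that $|\int e^{i\theta(t)}dt|\le C_d\Lambda^{-1/d}$ on any interval where $|\theta^{(d)}|\ge\Lambda$, provided $d\ge2$. Therefore
$$\Big|\int_{-1}^1e^{2\pi i\langle z,T(x(t))\rangle/\delta}\,dt\Big|\le C\delta^{1/(2n)}=C\eta^n.$$
Summing over $z$ proves the lemma. $\square$

Put $\lambda=1/(4C_1\eta^n)\ge1$. There is $\kappa=\kappa(n)\in(0,1]$ with $\lambda Nr^n\ge\kappa$, so that
$$\lambda^l|E_l|\ge\kappa^l|D|.\tag{3}$$
For $u\in\mathcal C(D)$ define
$$I_j(u)=\sum_{l=0}^j\lambda^l\,\Delta u(E_l).$$
We also use the smooth weights
$$w_l(x)=\lambda^l\sum_{b\in P_l}\phi\Big(\frac{x-b}{r^l}\Big),\qquad \lambda^l1_{E_{l+1}}\le w_l\le\lambda^l1_{E_l}.\tag{4}$$

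**Lemma 2.** *There is $K=K(n,\eta)$, with $1\le K\le\eta^{-C}$, such that the following holds for all $j$. If $F=\Phi(u_0,\dots,u_m)$, where $\Phi$ is an $m$-angle, $m<n$ and $u_i\in\mathcal C(D)$, then*
$$I_j(F)\le K\Big(\Delta F(D)+\sum_{i=0}^mI_j(u_i)\Big).\tag{5}$$

**Proof.** Let $\omega=w_1-\frac12w_0\in C_c^\infty(D)$. We claim that the integral of $\omega$ over every line is nonpositive. This is clear for a line that misses $E_1$. A line that meets $E_1$ passes within $1/4$ of the origin, so the integral of $w_0$ over it is at least $1/2$. The integral of $w_1$ is at most $1/4$ by Lemma 1. This proves the claim.

Choose affine $a_i$ with $\|u_i-a_i\|_{L^1(D)}\le C\Delta u_i(D)$, and put $F_0=\Phi(a_0,\dots,a_m)$. Since $m<n$, there is a unit vector $e$ orthogonal to all the vectors $\nabla a_i-\nabla a_0$. Then
$$F_0(x+te)=F_0(x)+t\langle\nabla a_0,e\rangle.$$
So $\Delta F_0$ is a nonnegative measure on $\mathbb R^n$ that is invariant under translations along $e$. By Fubini's theorem, $\int\omega\,d\Delta F_0\le0$.

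Now $|F-F_0|\le\sum_i|u_i-a_i|$ and $|\Delta\omega|\le C\lambda r^{-2}$. Hence, with $K_0=C\lambda r^{-2}$,
$$\int\omega\,d\Delta F\le\int(F-F_0)\,\Delta\omega\,dx\le K_0\sum_i\Delta u_i(D).$$

The two outer expressions scale in the same way under a homothety of the domain. Apply the inequality in each ball of $E_l$, multiply by $\lambda^l$, and add. For $t_l=\int w_l\,d\Delta F$ this gives
$$t_{l+1}\le\tfrac12t_l+K_0\sum_i\lambda^l\Delta u_i(E_l).$$
Summing over $l<j$, we obtain
$$\sum_{l\le j}t_l\le2t_0+2K_0\sum_iI_j(u_i).$$
By (4), $t_0\le\Delta F(D)$ and $I_j(F)\le\Delta F(D)+\lambda\sum_{l\le j}t_l$. This proves (5) with $K=C\lambda^2r^{-2}$. $\square$

The constant $K$ does not depend on $j$. On general convex functions, however, $I_j$ can grow exponentially in $j$.

**Lemma 3.** *There are convex functions $h_j\in C^\infty(\bar D)$ with $L(h_j)\le2$ and*
$$I_j(h_j)\ge\int w_j\,\Delta h_j\,dx\ge c\,2^j.$$
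*If $1\le p<\infty$ and $\eta\le\eta(n,p)$, then also $\|\nabla^2h_j\|_{L^p(D)}\le C$ for all $j$.*

**Proof.** Put $A=2/\kappa$ and $\beta(y)=3\chi(y/R)\sqrt{1+|y|^2}$, where $R\ge1$. Then $\nabla^2\beta\ge\mathrm{Id}$ on $D$, and $\nabla^2\beta\ge-(C/R)\mathrm{Id}$ everywhere. Fix $R=R(n)$ so that $C/R\le1/A$. Define
$$h_j(x)=\frac{|x|^2}2+\sum_{l=1}^jA^lr^{2l}\sum_{b\in P_l}\beta\Big(\frac{x-b}{r^l}\Big).$$

For small $\eta$, the terms of the $l$-th layer have disjoint supports contained in $E_{l-1}$. The Hessian of this layer is at least $-A^{l-1}\mathrm{Id}$ everywhere and at least $A^l\mathrm{Id}$ on $E_l$. By induction, $h_j$ is convex and $\nabla^2h_j\ge A^j\mathrm{Id}$ on $E_j$.

Since $\phi=1$ on $\frac12D$, the lower bound follows from (3). Finally,
$$L(h_j)\le1+C\sum_{l\ge1}(Ar)^l,\qquad \|\nabla^2h_j\|_{L^p}\le C\sum_{l\ge0}A^l(C\eta^n)^{l/p},$$
which gives the remaining assertions. $\square$

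### Proof of Theorem 1

Fix one admissible $\eta$, depending only on $n$. Put $S_j=\sup_{\mathcal C_1}I_j$. These numbers are finite by (1), and $S_j\to\infty$ by Lemma 3.

Operation (B) can combine functions of unbounded depth. To control it we need functionals that are bounded uniformly in $j$ and yet stay large on a single convex function. We obtain them by placing copies of $I_j/S_j$ in many small ellipsoids.

Fix a ball $B\subset D$. A *test of order $j$* is a functional $J:\mathcal C(B)\to[0,\infty)$ that is lower semicontinuous, vanishes on affine functions, commutes with the integrals in (B), and satisfies
$$J(u)\le C_2L(u),\qquad J(F)\le K\Big(\frac{C_2L(F)}{S_j}+\sum_iJ(u_i)\Big)\tag{6}$$
for every $u$ and every $F=\Phi(u_0,\dots,u_m)$ as in (A). The constant $C_2=C_2(n)$ is determined in the next proof.

**Lemma 4.** *There is $c_2=c_2(n)>0$ such that, for every $j$, the following functions are dense in $\mathcal C_1$: the smooth $f$ with $\nabla^2f>0$ for which some test of order $j$ satisfies*
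$$J(f|_B)\ge c_2\int_B\det\nabla^2f\,dx.$$

**Proof.** Functions $f\in\mathcal C_1$ that are smooth with $\nabla^2f>0$ on $\bar D$ are dense. To see this, extend a given function, mollify it, and take a convex combination with $|x|^2/2$. Fix such an $f$.

Consider affine maps
$$\alpha_s(y)=x_s+\rho_sQ_s^{-1/2}y,\qquad Q_s=\nabla^2f(x_s).$$
The ellipsoids $\alpha_s(2\bar D)$ have bounded eccentricity. By Vitali's covering theorem we can choose finitely many of them, with all $\rho_s$ as small as we wish, so that:

* they are disjoint and lie in $B$;
* they carry at least half of $\int_B\det\nabla^2f$;
* $\frac12Q_s\le\nabla^2f\le2Q_s$ on the $s$-th ellipsoid.

Put $v_s=\rho_s^n(\det Q_s)^{1/2}$. The $s$-th ellipsoid carries at most $4^n|D|v_s$ of the integral, so
$$\sum_sv_s\ge c\int_B\det\nabla^2f.\tag{7}$$

For $u\in\mathcal C(B)$, let $u^s=\rho_s^{-2}\,u\circ\alpha_s\in\mathcal C(2D)$. We claim that
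$$\sum_sv_s\,\Delta u^s(2D)\le3^n|D|\,L(u).\tag{8}$$
By homogeneity, mollification and lower semicontinuity, it suffices to bound the left side by $3^n|D|$ for smooth $u$ with $L(u)\le1$. For such $u$,
$$\Delta u^s\le\det(\mathrm{Id}+\nabla^2u^s)=\frac{\det(Q_s+\nabla^2u)\circ\alpha_s}{\det Q_s}\le\frac{\det\nabla^2(2f+u)\circ\alpha_s}{\det Q_s}.$$
After a change of variables, the left side of (8) is at most $\int_B\det\nabla^2(2f+u)$. This is the volume of the image of $B$ under the injective map $\nabla(2f+u)$, and that image lies in $3\bar D$. This proves (8).

Define
$$J(u)=\frac1{S_j}\sum_sv_s\,I_j(u^s|_D).$$
By (2), $I_j(u^s|_D)\le CS_j\Delta u^s(2D)$. Together with (8), this gives the first inequality of (6). Each $F^s$ is an $m$-angle of $u_0^s,\dots,u_m^s$, so the second inequality follows from (5) and (8). The other properties of a test are inherited from $I_j$.

It remains to perturb $f$. By extension, mollification and lower semicontinuity, there is a smooth convex 1-Lipschitz $g$ on $\mathbb R^n$ with $g(0)=0$ and $I_j(g)>S_j/2$. For a suitable $c_0=c_0(n)>0$ we have $\nabla^2(c_0\chi g)\ge-\frac14\mathrm{Id}$. Put
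$$\tilde f=f+c_0\sum_s\rho_s^2\,(\chi g)\circ\alpha_s^{-1}.$$

Then $\|\tilde f-f\|_\infty\le C\max_s\rho_s^2$. Since $\nabla^2f^s\ge\frac12\mathrm{Id}$, we have $\nabla^2\tilde f>0$. Also $\tilde f=f$ outside a compact subset of $B$. The slopes of a convex function along a chord are extreme at its ends, so $\tilde f\in\mathcal C_1$. The integral of a Jacobian is unchanged by compactly supported perturbations, so
$$\int_B\det\nabla^2\tilde f=\int_B\det\nabla^2f.$$
Finally, $\tilde f^s=f^s+c_0g$ on $D$. Hence $J(\tilde f|_B)\ge\frac12c_0\sum_sv_s$, and (7) completes the proof. $\square$

Let $B'$ be the open ball concentric with $B$ of half the radius. Let $\mu_f(G)=|\partial f(G)|$ be the Monge–Ampère measure of $f$. It depends weakly continuously on $f$ [16, §1.2]. Thus $\mu_f(\bar B')$ is upper semicontinuous in $f$, and $\mu_f(B')$ is lower semicontinuous. It follows that the sets
$$O_0=\{f\in\mathcal C_1:\ \mu_f(B')>0\},$$
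$$O_j=\{f\in\mathcal C_1:\ J(f|_B)>c_2\,\mu_f(\bar B')\text{ for some test }J\text{ of order }j\}\qquad(j\ge1)$$
are open. By Lemma 4 they are dense.

Let $f$ belong to all of them. Then there are tests $J_j$ of order $j$ with $\inf_jJ_j(f|_B)>0$. Consider the class
$$\mathcal N=\{u\in\mathcal C(B):\ J_j(u)\to0\}.$$
It contains the affine functions, and it is closed under the three operations:

* under (A), by the second inequality of (6), because $K$ is fixed and $S_j\to\infty$;
* under (B), by the first inequality of (6) and dominated convergence;
* under (C), because tests are additive and nonnegative.

Hence $\mathcal H(B)\subset\mathcal N$, whereas $f|_B\notin\mathcal N$.

The three operations commute with restriction to a smaller ball. It therefore suffices to intersect these residual sets over all balls with rational centre and radius. Theorem 1 is proved. $\square$

### Proofs of Theorems 2 and 3

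The sets $\mathcal A_k$ increase with $k$. They are convex, contain $0$, and are invariant under adding constants. They are closed, by the Arzelà–Ascoli theorem. Each contains the 1-Lipschitz summands of its elements.

Let $\tau_k=\sup_{\mathcal A_k}I_j$. Then $\tau_0=0$. Convex combinations, limits and summands do not increase the supremum of $I_j$, so (1) and (5) give $\tau_{k+1}\le K(C+n\tau_k)$. Hence, for all $j$ and $k$,
$$I_j(u)\le K_1^k\quad(u\in\mathcal A_k),\qquad 1<K_1=K_1(n,\eta)\le\eta^{-C_3},\tag{9}$$
where $C_3=C_3(n)$.

**Proof of Theorem 2(b).** For each $k\ge1$ take $\eta$ as in Lemma 3 with $p=k$. Then take $j$ so large that $I_j(h_j)>k2^kK_1^k$. Denote this functional by $I^{(k)}$, and put $h^{(k)}=h_j-h_j(0)$.

The convex function $f=\sum_k2^{-k}h^{(k)}$ lies in every $W^{2,p}(D)$, $p<\infty$. Indeed, each $h^{(k)}$ is smooth, and those with $k\ge p$ are uniformly bounded in $W^{2,p}$. If $f\in M\mathcal A_l$, then for $k\ge\max(M,l)$ we get the contradiction
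$$kK_1^k<2^{-k}I^{(k)}(h^{(k)})\le I^{(k)}(f)\le kK_1^k.\qquad\square$$

**Proof of Theorem 2(c).** Fix $\eta$ and put $\varepsilon=(r^2/\lambda)^j$. Choose an $\varepsilon$-net in $D$ with at most $(3/\varepsilon)^n$ points. Let $u$ be the maximum of the tangent functions of $h_j/2$ at these points. Then $|u-h_j/2|\le2\varepsilon$. Since $\|\Delta w_j\|_{L^1}\le C/\varepsilon$, Lemma 3 gives
$$I_j(u)\ge\int u\,\Delta w_j\,dx\ge c\,2^j-C.$$
Take the largest $j$ with $3^n(\lambda/r^2)^{nj}\le q$. For some $\gamma=\gamma(n)>0$ and all large $q$, the right side is at least $q^\gamma$. Now apply (9). $\square$

For the remaining assertions we must produce a large Laplacian on $E_j$ in a number of rounds that does not depend on $\eta$.

The sets $\mathcal R_k$ are convex, symmetric and invariant under adding constants. By the Arzelà–Ascoli theorem, their restrictions to $D$ are compact modulo constants. We use four further properties.

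1. $\mathcal R_k\subset2\mathcal R_{k+1}$, because $u=u_+-(-u)_+$.
2. $\mathcal R_k|_D\subset\mathcal A_k-\mathcal A_k$. This follows by induction from $(u-v)_+=\max(u,v)-v$, since $\mathcal A_k-\mathcal A_k$ is closed, convex and symmetric.
3. If $f\in\mathcal R_k$ and the components of a map $V:\mathbb R^n\to\mathbb R^n$ lie in $M\mathcal R_l$, then $f\circ V\in\sqrt n\,M\mathcal R_{k+l}$. This follows by induction on $k$.
4. Every function in $C_c^\infty(\mathbb R^n)$ agrees on $\bar D$ with a multiple of an element of $\mathcal R_1$.

Property 4 is the Fourier argument of Barron and Breiman (see [17]). For $|t|\le1$,
$$\varphi(t)=\varphi(-1)+\varphi'(-1)(t+1)_++\int_{-1}^1\varphi''(s)(t-s)_+\,ds.$$
So a real plane wave of amplitude one and frequency $\xi$ agrees on $\bar D$ with an element of $C(1+|\xi|^2)\mathcal R_1$. Fourier inversion then gives the assertion.

**Lemma 5.** *For each $j\ge1$ there is $f_j\in\mathcal R_{3j+1}$, smooth on $E_j$, with $\Delta f_j\ge c^{\,j+1}\eta^{-j}$ on $E_j$.*

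**Proof.** By property 4 there are maps $T^*$, $U$ and a function $Q$, independent of $\eta$ and with components in $C\mathcal R_1$, such that
$$T^*=T\ \text{ on }\bar D,\qquad U=T^{-1}\ \text{ on }T(\tfrac12\rho_0\bar D)\subset D,\qquad Q=|x|^2\ \text{ on }\bar D.$$

Take the continuous staircase function that equals $\delta z$ on $[\delta z-\delta/4,\delta z+\delta/4]$ for all integers $|z|\le1/\delta$, is affine in the gaps, and is constant on the two outer rays. Its slopes are $0$ and $2$, and it has at most $C/\delta$ breakpoints. Applying it to each coordinate gives a map $\Sigma$ with components in $(C/\delta)\mathcal R_1$.

For $b\in P$ and $x\in b+rD$ we have $|T(x)-T(b)|\le\delta/4$, so $\Sigma(T(x))=T(b)$. Therefore the map
$$\Theta(x)=\frac{x-U(\Sigma(T^*(x)))}{r}$$
equals $(x-b)/r$ on $b+rD$. By properties 1 and 3, its components lie in $C(\delta r)^{-1}\mathcal R_3$.

The iterate $\Theta^j$ maps each ball of $E_j$ homothetically onto $D$. Thus $Q\circ\Theta^j$ has Laplacian $2nr^{-2j}$ on $E_j$, and it lies in $C^{j+1}(\delta r)^{-j}\mathcal R_{3j+1}$. Divide by the factor $C^{j+1}(\delta r)^{-j}$ and use $\delta/r=1/\eta$. $\square$

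**Proof of Theorems 2(a) and 3.** We first show that the following statement is false for every $k$:
$$\text{for every }l>k\text{ there is }M_l\text{ such that }\mathcal R_l|_D\subset M_l(\mathcal A_k-\mathcal A_k).\tag{10}$$
Suppose it holds, and fix $j>\max(C_3,1)\,k$. Then $f_j=M(u-v)$ on $D$, with $u,v\in\mathcal A_k$ and $M$ independent of $\eta$. On $E_j$ we have $M\Delta u\ge\Delta f_j$. By (3), (9) and Lemma 5,
$$|D|\,\kappa^jc^{\,j+1}\eta^{-j}\le MI_j(u)\le M\eta^{-C_3k}.$$
This fails as $\eta\to0$.

Suppose now that no convex function has depth exactly $k+1$. We claim that $\mathcal A_{k+1}\subset M\mathcal A_k$ for a single $M\ge1$. If not, choose $u_i\in\mathcal A_{k+1}\setminus4^i\mathcal A_k$ with $u_i(0)=0$. The sum $\sum_{i\ge1}2^{-i}u_i$ lies in $\mathcal A_{k+1}$, and hence in $M'\mathcal A_k$ for some $M'\ge1$. Passing to summands gives $u_i\in2^iM'\mathcal A_k$, which is impossible for large $i$. This proves the claim.

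Since $\Phi(My)/M$ is an $m$-angle whenever $\Phi$ is, the inclusion propagates: $\mathcal A_{l+1}\subset M\mathcal A_l$ for all $l\ge k$. With property 2, this gives (10), a contradiction. Theorem 2(a) is proved.

Finally, $Y_k\subset Y_{k+1}$ by property 1. Suppose they are equal. Modulo constants, $Y_l$ is a Banach space whose unit ball is the compact convex set $\mathcal R_l|_D$. The closed graph theorem gives $\mathcal R_{k+1}|_D\subset M\mathcal R_k|_D$. By the homogeneity of $u\mapsto u_+$, the same inclusion holds with $k$ replaced by any $l\ge k$. Again (10) follows. Theorem 3 is proved. $\square$

## 3. Geometric interpretation

We first describe what one round of Alexandrov's method achieves. As in [2], the answer involves the variation of the derivative along curves. The turn of the curve is replaced by a count of its crossings with hyperplanes. Ashton and Doust [18] use a similar normalization, without the angular factor, for the variation of a function itself.

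For a segment $e\subset D$, let $V^+(f;e)$ be the positive variation of the derivative of $f|_e$ with respect to arc length, computed over interior points of differentiability. For a hyperplane $\Pi$, let $\sigma(e,\Pi)$ be the sine of the angle between $e$ and $\Pi$ if $\Pi$ strictly separates the ends of $e$, and $0$ otherwise.

**Definition 4.** Let $p$ be a continuous polyhedral function on $D$ with finitely many faces. For each hyperplane, take the largest positive jump of the normal derivative of $p$ across it, or $0$ if there is none. The *total bend* of $p$ is the sum of these numbers.

If $g$ is the sum of the dihedral angles with these jumps, then $g-p$ has no concave crease and is therefore convex. This is Alexandrov's construction with each hyperplane used once.

**Theorem 4.** *For a Lipschitz function $f$ on $D$ and a number $M\ge0$, the following are equivalent.*

*(i) $f$ is a uniform limit of polyhedral functions of total bend at most $M$.*

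*(ii) There is a measure $\mu\ge0$ on $S^{n-1}\times[-1,1]$, of mass at most $M$, such that $g_\mu-f$ is convex, where*
$$g_\mu(x)=\int(\langle\nu,x\rangle-t)_+\,d\mu(\nu,t).$$

*(iii) For every polygonal line in $D$, self-overlaps allowed, with links $e_1,\dots,e_q$,*
$$\sum_iV^+(f;e_i)\le M\sup_\Pi\sum_i\sigma(e_i,\Pi).\tag{11}$$

**Proof.** (i)⇒(ii) follows from Alexandrov's construction and the weak compactness of the measures.

(ii)⇒(i). Approximate $\mu$ by finitely supported measures $\mu'$ of the same mass, and $g_\mu-f$ by convex polyhedral functions $h$. The functions $g_{\mu'}-h$ have total bend at most $M$.

(ii)⇒(iii). Write $\Pi_{\nu,t}=\{x:\langle\nu,x\rangle=t\}$. Then
$$V^+(f;e)\le V^+(g_\mu;e)=\int\sigma(e,\Pi_{\nu,t})\,d\mu,$$
and we sum over the links.

(iii)⇒(ii). First, (11) extends to every finite system of segments, with repetitions. To see this, traverse each segment back and forth many times, join the segments by a fixed number of further links, and divide by the number of traversals.

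For $e=[a,b]$ put $d_ef=f(a)+f(b)-2f(\frac{a+b}2)$. We need a measure $\mu$ of mass at most $M$ with $d_eg_\mu\ge d_ef$ for all $e$. Suppose there is none. By compactness, finitely many of these inequalities are already incompatible. The separation theorem then gives segments $e_i$ and weights $k_i\ge0$ with
$$\sum_ik_i\,d_{e_i}f>M\max_{\nu,t}\sum_ik_i\,d_{e_i}(\langle\nu,\cdot\rangle-t)_+.\tag{12}$$
The inequality is strict, so we may take the $k_i$ to be integers.

Let $e(s)$ be the subsegment concentric with $e$ of length $2s$. Then
$$d_ef\le\int_0^{|e|/2}V^+(f;e(s))\,ds,\qquad d_e(\langle\nu,\cdot\rangle-t)_+=\int_0^{|e|/2}\sigma(e(s),\Pi_{\nu,t})\,ds.$$
The integrands are monotone in $s$ and bounded by $M$ and $1$ respectively. So their Riemann sums with step $\varepsilon$ have error $O(\varepsilon)$, uniformly in $(\nu,t)$. Apply (11) to the segments $e_i(l\varepsilon)$, $1\le l\le|e_i|/(2\varepsilon)$, each taken $k_i$ times. Multiplying by $\varepsilon$ and letting $\varepsilon\to0$ contradicts (12). $\square$

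**Remark 3.** Let $n=2$ and $f(x)=(|x|-\frac12)_+$. Take $q$ radial segments centred at distinct points of the circle $|x|=\frac12$, so short that no line meets three of them. The left side of (11) equals $q$, and the supremum is at most $2$. So this convex function fails (ii) for every $M$, even on the disc $\frac34D$.

Suppose that sums $g$ of dihedral angles converge locally uniformly in $D$, after affine terms are subtracted. The total weight of the angles whose edges meet $\frac34D$ is at most $C\Delta g(\frac78D)$, and so stays bounded. Hence, for this $f$, the sums constructed in [2] have no convergent subsequence, whatever triangulations are chosen.

We finish with convex bodies. To a nonempty compact convex set $X\subset\mathbb R^{n+1}$ with support function $h_X$, associate the function $f_X(x)=h_X(x,1)$ on $D$. Points give affine functions. Minkowski sums and summands give sums and summands. The convex hull of a union gives a maximum. Zonoids, which are the limits of sums of segments, give exactly the functions $g_\mu$ plus affine functions.

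**Corollary 1.** *A compact convex set $X\subset\mathbb R^{n+1}$ is a Minkowski summand of a zonoid if and only if, for every rotation $O$, the function $f_{OX}$ satisfies (11) with some $M$.*

**Proof.** Necessity follows from Theorem 4. Conversely, cover $\mathbb R^{n+1}\setminus\{0\}$ by finitely many rotated copies of the open cone over $D\times\{1\}$. Theorem 4 gives zonoids $Z_s$ with $h_{Z_s}-h_X$ convex on the $s$-th cone. For $Z=\sum_sZ_s$, the function $h_Z-h_X$ is locally convex away from the origin. By continuity it is convex, so it is a support function. $\square$

**Corollary 2.** *Let $d\ge3$. Consider the smallest class of compact convex sets in $\mathbb R^d$ that contains all points and is closed under convex hulls of finite unions, passage to Minkowski summands, and Minkowski integrals $\int X_t\,d\mu$ with $\int\max_{x\in X_t}|x|\,d\mu<\infty$. This class omits some convex body.*

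**Proof.** Put $n=d-1$. The sets $X$ with $f_X\in\mathcal H(D)$ form a class that contains all points and is closed under these operations. Take $f$ from Theorem 1. Let $X$ be the closed convex hull of the bounded set
$$\{(p,\;f(x)-\langle p,x\rangle):\ x\in D,\ p\in\partial f(x)\}.$$
Then $f_X=f$, so $X$ is omitted. Its sum with a ball is therefore omitted too. $\square$

In the plane, the corresponding class contains every convex body $X$, because $X+(-X)$ is a zonoid.
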